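\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{lmm}{Lemma}
\newtheorem{thrm}{Theorem}
\newtheorem{coro}{Corollary}

\begin{document}

\title{A universal strong law for the Ahmad--Lin recursive estimator and its $\log\log$ mixing threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the almost sure convergence of recursive kernel regression estimators at almost every point, for stationary observations with an arbitrary design distribution on $\R^d$ and a merely integrable response. The kernel is nonnegative, bounded, compactly supported and bounded below near the origin, and the bandwidth is of order $n^{-\nu}$, $0<\nu<1/d$. We prove that the Ahmad--Lin estimator converges if the strong mixing coefficients satisfy $\sum\alpha(n)/(n\log n)<\infty$, or if the maximal correlations satisfy $\rho(n)=O(1/\log\log n)$. The second condition is best possible. For strong mixing, the rate $(\log\log n)^{-a}$ suffices if $a>1$ and does not if $a<1$. The other members of Amiri's recursive family fail even for independent data, where their sharp moment condition is $L\log\log L$. The Nadaraya--Watson estimator also fails for some independent data with integrable response. A distribution-free central limit theorem follows for martingale difference errors with finite variance.
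\end{abstract}

\section{Introduction}\label{intro}

This paper concerns sequential estimation of the regression function $r(x)=\E(Y_0|X_0=x)$ from dependent observations $(X_t,Y_t)$, when nothing is assumed about the law $\mu$ of $X_0$. A recursive kernel estimator gives each observation its own bandwidth, so that it can be updated without storing the past. The oldest one is due to Ahmad and Lin \cite{AL}. Amiri \cite{Am1} embedded it in the family
\begin{equation}\label{reg}
r_n^\ell(x)=\frac{\sum_{u=1}^nh_u^{-d\ell}\,Y_uK\left(\frac{x-X_u}{h_u}\right)}{\sum_{u=1}^nh_u^{-d\ell}\,K\left(\frac{x-X_u}{h_u}\right)},\qquad 0\le\ell\le1 .
\end{equation}
In his terminology, $r_n^0$ is the Ahmad--Lin estimator and $r_n^1$ is the Devroye--Wagner estimator \cite{DW}. Replacing every $h_u$ by $h_n$ gives the Nadaraya--Watson estimator $r_n^{NW}$.

We say that an estimator obeys the \emph{universal strong law} for a class of stationary sequences if it converges to $r(x)$ almost surely, for $\mu$-almost every $x$, whenever $\E|Y_0|<\infty$. This is the conditional version of Kolmogorov's law of large numbers. The measure $\mu$ may be singular, as it can be for an autoregression with discrete innovations.

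For independent and identically distributed (i.i.d.) data the subject is classical; see Gy\"orfi et al.\ \cite{GKKW}. Devroye \cite{Dev} and Greblicki, Krzy\.zak and Pawlak \cite{GKP} proved distribution-free pointwise consistency of $r_n^{NW}$, almost sure when $Y_0$ is bounded. Greblicki and Pawlak \cite{GP} treated $r_n^0$. Kozek, Leslie and Schuster \cite{KLS} sought minimal assumptions for the strong law for $r_n^{NW}$, and to our knowledge it has remained open whether integrability is enough. The universal strong law was obtained for modified estimators by Algoet and Gy\"orfi \cite{AG}, and for $r_n^0$ by Walk \cite{Walk}. Walk's theorem is the closest predecessor of this work.

For dependent data some hypothesis is needed, since no estimator is consistent for all ergodic sequences (Nobel \cite{Nob}). Almost sure convergence under mixing was studied by Roussas \cite{Rou}, Irle \cite{Irle} and Amiri \cite{Am1}, and under predictive dependence by Huang, Chen and Wu \cite{HCW}. Roussas and Tran \cite{RT} proved asymptotic normality of $r_n^1$. Amiri \cite{Am2} extended their result to the whole family, assuming smooth densities, an exponential moment and $\alpha(n)=O(n^{-a})$ with $a>\max(2,(d+2)/2)$. He noted that small values of $\ell$ called for the strongest hypotheses in his proof. Schafgans and Zinde-Walsh \cite{SZ} recently allowed singular designs in a central limit theorem for $r_n^{NW}$, with polynomial mixing and a bound on joint small ball probabilities. We know of no published version of Walk's theorem under strong mixing, at any rate.

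We determine which members of the family obey the universal strong law, and how much mixing it takes, for compactly supported kernels and power bandwidths. The answer singles out $\ell=0$. The Ahmad--Lin estimator obeys the law down to mixing rates of about $1/\log\log n$, and not at slower rates. Every $r_n^\ell$ with $\ell>0$, and also $r_n^{NW}$, fails it already for i.i.d.\ data.

Section \ref{sec2} contains the assumptions, the results and two lemmas. The theorems are proved in Section \ref{proofs}.

\section{Distribution-free sequential regression estimation}\label{sec2}

\subsection{Notation and assumptions}

Let $\{(X_t,Y_t),t\in\Z\}$ be strictly stationary with values in $\R^d\times\R$. A transformed response $m(Y_t)$, as in \cite{Am2}, is covered by renaming it $Y_t$. Let $\mathcal P$ and $\mathcal F_n$ be generated by the observations at times $t\le0$ and $t\ge n$. Set
$$\alpha(n)=\sup_{A\in\mathcal P,\,B\in\mathcal F_n}|P(A\cap B)-P(A)P(B)|,\qquad
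\rho(n)=\sup_{f\in L^2(\mathcal P),\,g\in L^2(\mathcal F_n)}|\mathrm{Corr}(f,g)| ,$$
so that $\alpha(n)\le\rho(n)$. The letters $c,C$ denote positive constants that may change, and $a\asymp b$ means $ca\le b\le Ca$. Balls $B(x,h)$ are closed, and $0/0=0$.

\medskip
\textbf{\underline{Assumption H1.}}
\begin{description}
\item[(i)] $K:\R^d\to[0,\infty)$ is Borel, bounded and compactly supported;
\item[(ii)] $K$ is bounded away from zero on a neighbourhood of the origin.
\end{description}

\textbf{\underline{Assumption H2.}} $h_n\asymp n^{-\nu}$ for some $0<\nu<1/d$.

\medskip
\textbf{\underline{Assumption H3.}} At least one of the following holds:
\begin{description}
\item[(i)] $\sum_{n\ge2}\alpha(n)/(n\log n)<\infty$;
\item[(ii)] $\rho(n)=O(1/\log\log n)$.
\end{description}

\textbf{\underline{Assumption H4.}} $\E|Y_0|<\infty$.

\medskip
Assumption \textbf{H1} covers the uniform and Epanechnikov kernels, and \textbf{H2} covers the usual choice $\nu=1/(d+4)$. No marginal or joint density is assumed. Writing $K_u(x,z)=K((x-z)/h_u)$, we get from \textbf{H1}--\textbf{H2} constants $0<R_0\le R$ such that
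\begin{equation}\label{ker}
c\,\one_{\{|x-z|\le R_0u^{-\nu}\}}\le K_u(x,z)\le C\,\one_{\{|x-z|\le Ru^{-\nu}\}} .
\end{equation}
We put $s_n^\ell(x)=\sum_{u\le n}h_u^{-d\ell}\int K_u(x,z)\mu(dz)$ and $s_n=s_n^0$.

\subsection{Main results}

\begin{thrm}\label{th1}
Under \textbf{H1}--\textbf{H4}, for $\mu$-almost every $x$, almost surely,
$$\frac1{s_n(x)}\sum_{u=1}^nY_uK_u(x,X_u)\to r(x)\qquad\text{and}\qquad r_n^0(x)\to r(x).$$
\end{thrm}

\begin{thrm}\label{th2}
Assume \textbf{H1}--\textbf{H2} and let $b_n\to\infty$. There is a stationary sequence with $Y_0\ge0$, $\E Y_0<\infty$ and
$$\alpha(n)\le\rho(n)=O(b_n/\log\log n),$$
such that $\limsup_nr_n^0(x)=\infty$ a.s.\ for every $x$ in a set of $\mu$-measure at least $1/2$.
\end{thrm}

\begin{thrm}\label{th3}
Assume \textbf{H1}--\textbf{H2} and let $0<\ell\le1$.
\begin{description}
\item[(a)] If the observations are i.i.d.\ and $\E|Y_0|\log\log(e^e+|Y_0|)<\infty$, then $r_n^\ell(x)\to r(x)$ a.s.\ for $\mu$-almost every $x$.
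\item[(b)] Let $\phi\ge1$ be nondecreasing, with $\phi(y)=o(\log\log y)$. There are i.i.d.\ observations with $Y_0\ge0$ and $\E Y_0\phi(Y_0)<\infty$ such that, for every $x$ in a set of $\mu$-measure at least $1/2$,
$$\limsup_nr_n^\ell(x)=\limsup_nr_n^{NW}(x)=\infty\quad\text{a.s.}$$
\end{description}
\end{thrm}

Theorem \ref{th1} also gives asymptotic normality in models such as nonlinear autoregression.

\begin{coro}\label{cor}
Assume \textbf{H1}--\textbf{H3} and $\E Y_0^2<\infty$. Suppose that $\varepsilon_t=Y_t-r(X_t)$ has mean zero given $X_t$ and $(X_s,Y_s)_{s<t}$. Let $\bar r_n(x)$ be $r_n^0(x)$ with each $Y_u$ replaced by $r(X_u)$. Then, for $\mu$-almost every $x$,
$$\frac{\sum_{u\le n}K_u(x,X_u)}{\big(\sum_{u\le n}K_u^2(x,X_u)\big)^{1/2}}\left[r_n^0(x)-\bar r_n(x)\right]\stackrel{\mathcal L}\longrightarrow\mathcal N\left[0,\ \mathrm{Var}(Y_0|X_0=x)\right].$$
\end{coro}

By Theorems \ref{th1} and \ref{th2}, $1/\log\log n$ is the exact threshold for $\rho$-mixing. For strong mixing, $\alpha(n)=O((\log\log n)^{-a})$ suffices if $a>1$ and does not if $a<1$. We do not settle the case $a=1$. Corollary \ref{cor} does not contain the theorem of \cite{Am2}, which allows general errors and has a deterministic centring.

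The iterated logarithm comes from the design. The local sample size $n\mu(B(x,h_n))$ grows polynomially in the long run, but for singular $\mu$ it can stall during about $\log\log n$ consecutive doublings of $n$. During a stall, responses of one fixed size can upset $r_n^{NW}$ at every doubling. The same holds for $r_n^\ell$ with $\ell>0$, which discounts old data. The denominator of $r_n^0$ keeps accumulating, which protects it. However, dependence lets clusters of large responses grow by a factor $1+c\rho(n)$ at each doubling, and they keep up with the denominator when $\rho(n)\log\log n$ is large.

\subsection{Preliminary lemmas}

The first lemma describes the design. For $i\ge0$ set
$$G_i(x,z)=2^i\left(1+2^{\nu i}|x-z|\right)^{-2/\nu},\qquad\theta_i(x)=\int G_i(x,z)\mu(dz),\qquad\tau_i=1+\sum_{j=0}^i\theta_j ,$$
and let $\gamma=(1-\nu d)/2>0$. Part (b) is a form of the usual covering lemma (see \cite{GKKW}).

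\begin{lmm}\label{L1}
Under \textbf{H1}--\textbf{H2}, the following hold for every $\mu$ and every $\ell\in[0,1]$.
\begin{description}
\item[(a)] For $2^i\le n\le2^{i+1}$ we have $1+s_n\asymp\tau_i$ and $h_n^{d\ell}(1+s_n^\ell)\ge c\theta_i$. Also $\theta_{i+1}\le2\theta_i$ and $2^i\mu(B(z,3R2^{-\nu i}))\le C\theta_i(z)$. If $|x-z|\le R2^{-\nu i}$, then $\theta_j(x)\asymp\theta_j(z)$ and $\tau_j(x)\asymp\tau_j(z)$ for all $j\le i$.
\item[(b)] For $j\le i$ and all $z$, $\ \int G_j(x,z)\theta_i(x)^{-1}\mu(dx)\le C2^{-2\gamma(i-j)}$.
\item[(c)] $\mu$-almost every $x$ belongs, for some $L$, to
$$\X_L=\left\{x:\ \tau_i(x)\le L\,i^2\,2^{-\gamma(j-i)}\theta_j(x)\ \text{ for all }j\ge i\ge1\right\}.$$
In particular $\theta_j\ge2^{\gamma(j-1)}/L$ on $\X_L$.
\item[(d)] If $f\in L^1(\mu)$, then $s_n^\ell(x)^{-1}\sum_{u\le n}h_u^{-d\ell}\int K_u(x,z)f(z)\mu(dz)\to f(x)$ for $\mu$-almost every $x$.
\end{description}
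\end{lmm}

{\it Proof.} (a) Put $t=|x-z|^{-1/\nu}$. By (\ref{ker}), for $0\le p\le1$,
\begin{equation}\label{dbl}
1+\sum_{u\le n}u^pK_u(x,z)\ \asymp\ 1+\sum_{u\le n}u^p\one_{\{|x-z|\le Ru^{-\nu}\}}\ \asymp\ 1+\min(n,t)^{1+p}.
\end{equation}
Moreover $G_i\asymp2^{-i}\min(2^i,t)^2$, so $1+\sum_{j\le i}G_j\asymp1+\min(2^i,t)$. Integrate in $z$, with $p=0$ and with $p=\nu d\ell$, and use $n^{-p}\min(n,t)^{1+p}\ge n^{-1}\min(n,t)^2$. This gives the first two claims. The others follow from the definition of $G_i$ and the triangle inequality.

(b) Partition $\R^d$ into cubes $Q$ of side $2^{-\nu i}$. On $Q$ we have $\theta_i\ge c2^i\mu(Q)$. Since $2/\nu>d$, the integral is at most
$C2^{-i}\sum_Q\sup_{x\in Q}G_j(x,z)\le C2^{j-i}2^{\nu d(i-j)}$.

(c) Integrating (b) in $z$ and summing gives $\int(\tau_i-1)/\theta_j\,d\mu\le C2^{-2\gamma(j-i)}$ for $j\ge i$. Hence $\sum_{j\ge i\ge1}i^{-2}2^{\gamma(j-i)}(\tau_i-1)/\theta_j$ is finite $\mu$-a.e. Finally $\tau_i\le(1+1/\theta_0)(\tau_i-1)$.

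(d) By the Lebesgue--Besicovitch theorem, $\int_{B(x,h)}|f-f(x)|d\mu=o(\mu(B(x,h)))$ as $h\to0$, for $\mu$-almost every $x$. By (a) and (c), $s_n^\ell(x)\to\infty$. Now apply (\ref{ker}) and (\ref{dbl}).\hfill$\square$

\medskip
The second lemma is where the mixing rate is used. Let $(X_t',Y_t')$ be an independent copy of the sequence, let $Z_t=(X_t,Y_t,X_t',Y_t')$, and let $T$ be the shift, $Z_t\circ T=Z_{t+1}$. A function of $Z$ is \emph{odd} if it changes sign when the two copies are exchanged. We use two published facts.
\begin{itemize}
\item For a countable family of independent sequences, the joint coefficient $\alpha(n)$ is at most the sum of the individual ones, and the joint $\rho(n)$ is their supremum (Bradley \cite[Section 5]{Bra}). So $Z$ satisfies \textbf{H3} and is ergodic.
\item If $U,U'$ are centred random elements of a separable Hilbert space, with norms at most $b$, then
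\begin{equation}\label{DP}
|\E\langle U,U'\rangle|\le Cb^2\,\alpha(\sigma(U),\sigma(U')),
\end{equation}
where $C$ is absolute (Dehling and Philipp \cite{DP}).
\end{itemize}

We double blocks across small gaps, as in Ibragimov's variance estimate \cite{Ibr}. Put $g_i=\lceil2^i/i^2\rceil$, $n_1=4$ and $n_{i+1}=2n_i+g_i$, so that $2^{i+1}\le n_i\le2^{i+2}$. An \emph{$i$-block} is an interval of $n_i$ integers. Each $(i+1)$-block $I$ consists of an $i$-block $J$, a gap $J^\circ$ of length $g_i$, and an $i$-block $J'$, in this order. Let
$$\delta_i=A/\log i,$$
where $A=1$ under \textbf{H3(i)}, and otherwise $A$ is chosen so that $\rho(g_i)\le\delta_i$ for large $i$. The initial level $i_0$ is always taken large, and in particular $\delta_{i_0}\le1/2$.

\begin{lmm}\label{L2}
Assume \textbf{H3}. Let $\psi_t=\psi(Z_t)\ge0$ be integrable and let $M<\infty$. For every $i$-block $J$, $i\ge i_0$, let $F_J$ and $U_J$ be measurable functions of $(Z_t)_{t\in J}$, where $U_J$ is odd with values in a separable Hilbert space $H_i$. Suppose that $F_{J+1}=F_J\circ T$, that $\|U_{J+1}\|=\|U_J\|\circ T$, and that
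\begin{equation}\label{hA}
0\le F_J\le\sum_{t\in J}\psi_t,\qquad\|U_J\|^2\le M|J| .
\end{equation}
Suppose also that $\Gamma_i\ge0$ are functions of $Z$ such that, for every $(i+1)$-block $I=(s,s+n_{i+1}]$,
\begin{equation}\label{hB}
F_I+\sum_{o=s}^{s+2^i-1}\Gamma_i\circ T^o\le F_J+F_{J'}+\sum_{t\in J^\circ}\psi_t+(1-\delta_i)\|U_J+U_{J'}\|^2-\|U_J\|^2-\|U_{J'}\|^2 .
\end{equation}
Then $\sum_i\Gamma_i<\infty$ a.s. Moreover $\Phi_i=2^{-i}F_{(0,n_i]}$ satisfies
$$\sup_{i\ge i_0}\E\Phi_i\le\E\Phi_{i_0}+\varepsilon(i_0),$$
where $\varepsilon(i_0)\to0$ as $i_0\to\infty$, and the function $\varepsilon$ depends only on $\psi$, $M$, $A$ and the law of $Z$.
\end{lmm}

{\it Proof.} By (\ref{hA}) and (\ref{hB}), $\E\Phi_i$ and $\E\Gamma_i$ are bounded. The last three terms of (\ref{hB}) add up to
$$2(1-\delta_i)\langle U_J,U_{J'}\rangle-\delta_i\left(\|U_J\|^2+\|U_{J'}\|^2\right).$$
Under \textbf{H3(ii)} this has nonpositive mean, as one sees by expanding the centred vectors in an orthonormal basis. Then $\E\Phi_{i+1}+\frac12\E\Gamma_i\le\E\Phi_i+Ci^{-2}$, which proves the lemma.

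Under \textbf{H3(i)} we cannot afford to use (\ref{DP}) once per level. We shall place blocks of many levels around one common gap and use it once for all of them.

\emph{Position of the blocks.} Let $\zeta_k$, $k\ge i_0$, be independent of each other and of $Z$, with $\zeta_k$ uniform on $\{1,\dots,\lfloor g_k/8\rfloor\}$. Then $\sigma_i=\sum_{k=i_0}^i\zeta_k\le g_i/2$. The blocks
$$J_i=(-\sigma_i-n_i,-\sigma_i]\subset(-\infty,0],\qquad J_i'=(g_i-\sigma_i,\,g_i-\sigma_i+n_i]\subset(g_i/2,\infty)$$
are the two halves of an $(i+1)$-block $I_i$. Put $e_i^-=2^{-i}\|U_{J_i}\|^2$ and $e_i^+=2^{-i}\|U_{J_i'}\|^2$. Both are at most $4M$.

\emph{Stopping.} Fix $i_1\ge i_0$ and $\Lambda\ge1$. For $i_0\le i\le i_1$ let $i^*=i+\lceil4\log_2i\rceil$ and
$$\chi_i^\pm=\one\Big\{\sum_{i^*\le k\le i_1}\delta_ke_k^\pm\le\Lambda\Big\},\qquad\chi_i=\chi_i^-\chi_i^+,\qquad\Omega_0=\{\chi_{i_0}=0\}.$$
These indicators are nondecreasing in $i$, and $\chi_{i_1}=1$. We have
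\begin{equation}\label{stop}
\sum_i\chi_i^\pm\delta_ie_i^\pm\le\Lambda+C,\qquad\sum_i\chi_i\delta_i(e_i^-+e_i^+)\ge\Lambda\one_{\Omega_0}.
\end{equation}
For the first bound, consider the least $i$ with $\chi_i^\pm=1$ and use $\delta_i(i^*-i)\le C$. For the second, consider the largest $i$ with $\chi_i=0$.

The delay $i^*-i$ makes $\chi_i$ almost invariant. Let $f$ be an integrable function of $Z$, and let $a$ be an integer function of $\zeta_{i_0},\dots,\zeta_i$ with $|a|\le2^{i+4}$. Then
\begin{equation}\label{inv}
\left|\E[\chi_i\,f\circ T^a]-\E[\chi_if]\right|\le Ci^{-2}\E|f| .
\end{equation}
Indeed, $\chi_i$ is a function of $T^{-\sigma_{i^*}}Z$ and $(\zeta_k)_{k>i^*}$. By stationarity, the first expectation equals the second with $\zeta_{i^*}$ replaced by $\zeta_{i^*}+a$. Given all the other variables, this changes the law of $\zeta_{i^*}$ by at most $C|a|/g_{i^*}\le Ci^{-2}$ in total variation.

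Multiply (\ref{hB}) for $I_i$ by $2^{-i-1}\chi_i$, take expectations and use (\ref{inv}). We get
\begin{equation}\label{one}
\E\chi_i\left[\Phi_{i+1}+\tfrac12\Gamma_i+\tfrac12\delta_i(e_i^-+e_i^+)\right]\le\E\chi_i\Phi_i+\mathcal R_i+Ci^{-2},
\end{equation}
where $\mathcal R_i=(1-\delta_i)2^{-i}\E\chi_i\langle U_{J_i},U_{J_i'}\rangle$.

\emph{The covariances.} Let $\mathcal I_p$ be the set of $i\in[i_0,i_1]$ with $2^p\le\log i<2^{p+1}$. Condition on the $\zeta_k$, and consider in $\bigoplus_{i\in\mathcal I_p}H_i$ the vectors
$$\left((1-\delta_i)2^{-i/2}\chi_i^-U_{J_i}\right)_{i\in\mathcal I_p}\qquad\text{and}\qquad\left(2^{-i/2}\chi_i^+U_{J_i'}\right)_{i\in\mathcal I_p}.$$
They are odd, hence centred. By (\ref{stop}) their squared norms are at most $2^{p+1}(\Lambda+C)$. The first depends on times $t\le0$, and the second on times $t\ge t_p=\lfloor\exp\exp2^{p-1}\rfloor$. So (\ref{DP}) gives
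$$\sum_{i\in\mathcal I_p}\mathcal R_i\le C\Lambda2^p\alpha(t_p)\le C\Lambda\sum_{t_{p-1}<n\le t_p}\frac{\alpha(n)}{n\log n}.$$

\emph{Summation.} By (\ref{hA}) and (\ref{inv}), $\E(\chi_i-\chi_{i-1})\Phi_i\le4\E(\chi_i-\chi_{i-1})\psi_0+Ci^{-2}$. Summing (\ref{one}) over $i$ and using (\ref{stop}), we obtain
$$\E\Phi_{i_1+1}+\frac12\E\Big[\one_{\Omega_0^c}\sum_{i=i_0}^{i_1}\Gamma_i\Big]+\frac\Lambda2P(\Omega_0)\le\E\Phi_{i_0}+4\E[\psi_0\one_{\Omega_0}]+\Lambda\eta ,$$
where $\eta=\eta(i_0)>0$ tends to $0$ by \textbf{H3(i)}. Take $\Lambda=\eta^{-1/2}$. The right side is bounded, so $P(\Omega_0)\le C\eta^{1/2}$. Hence $\E[\psi_0\one_{\Omega_0}]\to0$ as $i_0\to\infty$, uniformly in $i_1$ and in the family $(F_J,U_J)$. This gives the bound on $\E\Phi_i$.

Markov's inequality gives $P(\sum_{i=i_0}^{i_1}\Gamma_i>y)\le C\eta^{1/2}+C/y$. Letting $i_1\to\infty$ and then $y\to\infty$, we get $P(\sum\Gamma_i=\infty)\le C\eta(i_0)^{1/2}$. The hypotheses persist when $i_0$ is increased, so this probability is zero.\hfill$\square$

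\section{Proof of main results}\label{proofs}

\subsection{Proof of Theorem \ref{th1}}

It is enough to prove the first limit for $Y_0\ge0$. The second follows on dividing by the case $Y\equiv1$. Fix $q>1$ and $\X=\X_L$. Constants may depend on $q$ and $L$. For $x\in\X$, split the positive integers into the finite intervals
$$\T_k(x)=\{u\ge1:\ q^k\le1+s_u(x)<q^{k+1}\},\qquad k\ge0,$$
and put
$$\Delta_k(x)=q^{-k}\sum_{u\in\T_k(x)}\left[Y_uK_u(x,X_u)-Y_u'K_u(x,X_u')\right].$$
We shall show that $\Delta_k(x)\to0$, first in mean and then almost surely.

\medskip
\emph{Step 1: notation and two estimates.} As in Calder\'on's transference principle \cite{Cal}, we treat the time origin $o$ as a variable. Let $\lambda$ be the product of counting measure, $\mu$ and counting measure on $\Sigma=\Z\times\X\times\{0,1,\dots\}$. For $p=(t,z)\in\Z\times\R^d$, define functions on $\Sigma$ by
$$a_p(o,x,k)=q^{-k}K_{t-o}(x,z)\one_{\{t-o\in\T_k(x)\}},\qquad a_p^i=a_p\one_{\{t-o\ge2^i\}} .$$
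Let $\xi_t=Y_ta_{(t,X_t)}-Y_t'a_{(t,X_t')}$, so that $\sum_t\xi_t(o,x,k)=\Delta_k(x)\circ T^o$. Let $\Sigma_i$ be the set where $\T_k(x)$ has an element $u\ge2^i$. It contains the support of $a_p^i$. Let $\mathcal K_i(x)$ be the set of $k$ with $2^i\le\max\T_k(x)<2^{i+1}$. Thus $\Sigma_i\setminus\Sigma_{i+1}$ is the set where $k\in\mathcal K_i(x)$.

By Lemma \ref{L1}(a), $q^k\asymp\tau_j(x)$ whenever $\T_k(x)$ meets $[2^j,2^{j+1})$. The same lemma then gives
\begin{equation}\label{E2}
\int q^{k/2}(a_p^i)^2d\lambda\le C\sum_{j\ge i}\theta_j(z)\tau_j(z)^{-3/2}\le C\tau_i(z)^{-1/2}.
\end{equation}
On $\Sigma_i$ we have $q^k\ge c\theta_i(x)$. Also $\sum_{2^j\le u<2^{j+1}}K_u\le CG_j$. So by Lemma \ref{L1}(b),
\begin{equation}\label{E1}
\int_{\Sigma_i}|a_p-a_p^i|\,d\lambda\le C\sum_{j<i}\int\frac{G_j(x,z)}{\theta_i(x)}\mu(dx)\le C .
\end{equation}

\medskip
\emph{Step 2: $\E|\Delta_k(x)|\to0$ for almost every $x\in\X$.} Assume first that $0\le Y_0\le1$. By (\ref{E2}) with $i=0$, the $\xi_t$ are bounded in $L^2(q^{k/2}\lambda)$. Let $H_i$ be this space with squared norm multiplied by $\pi_i$, where $\pi_{i+1}=(1-\delta_i)\pi_i$. Choose $\pi_{i_0}>0$ so small that $\|\sum_{t\in J}\xi_t\|_{H_{i_0}}\le1$ for all $i_0$-blocks $J$.

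We define weights $w_t^J\in\{0,1\}$ for each $i$-block $J$, and put
$$U_J=\sum_{t\in J}w_t^J\xi_t,\qquad F_J=\sum_{t\in J}(1-w_t^J)+\|U_J\|_{H_i}^2 .$$
At level $i_0$ all weights are $1$. An $(i+1)$-block $I$ inherits the weights of $J$ and $J'$, and has weight $0$ on the gap. If this would make $F_I>|I|$, we set all its weights to $0$ instead. Lemma \ref{L2} applies with $\psi=M=1$ and $\Gamma_i=0$.

By construction the measures
$$\mu_i(B)=2^{-i}\,\E\sum_{t\in J}(1-w_t^J)\one_{\{X_t\in B\}}$$
increase with $i$, and $\mu_i\le4\mu$. They are unchanged if $X_t$ is replaced by $X_t'$. Their limit is $f\,d\mu$, where $\int f\,d\mu\le2^{-i_0}+\varepsilon(i_0)$ by Lemma \ref{L2}.

Let $i\ge i_0$, $k\in\mathcal K_i(x)$ and $I=(0,n_{i+1}]$. For $0\le o<2^i$ we have $\Delta_k(x)\circ T^o=\sum_{t\in I}\xi_t(o,x,k)$. Separate the times of weight $1$ from those of weight $0$, and average over $o$:
$$\E|\Delta_k(x)|\le\Big(2^{-i}\sum_o\E U_I(o,x,k)^2\Big)^{1/2}+4q^{-k}\sum_{u\in\T_k(x)}\int K_u(x,z)f(z)\mu(dz).$$
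Here $q^k\ge c2^{\gamma i}$ and $\|U_I\|_{H_{i+1}}^2\le|I|$. So the square of the first term, summed over $k\in\mathcal K_i(x)$ and integrated over $\X$, is at most $C2^{-\gamma i/2}/\pi_{i+1}$. This is summable in $i$, because $\delta_i\to0$. Hence the first term tends to $0$ for almost every $x$. By Lemma \ref{L1}(d), the second has upper limit at most $4qf(x)$. Therefore
$$\int_\X\limsup_k\E|\Delta_k|\,d\mu\le4q\left(2^{-i_0}+\varepsilon(i_0)\right),$$
and we let $i_0\to\infty$.

For integrable $Y_0$, apply this to $\min(Y_0,j)/j$. By Lemma \ref{L1}(d), the remainder contributes at most $2q\,\E((Y_0-j)^+|X_0=x)$ to the upper limit, and this tends to $0$ as $j\to\infty$.

\medskip
\emph{Step 3: a deterministic inequality.} For $x\in\X$ and $i\ge i_0$ put
$$\omega_i=\sum_{j\ge i}\theta_j\tau_j^{-3/2}\prod_{l=i}^j(1-\delta_l)^{-1}.$$
If $i_0$ is large, then
\begin{equation}\label{om}
(1-\delta_i)\omega_i=\omega_{i+1}+\theta_i\tau_i^{-3/2},\qquad\omega_i\asymp\tau_i^{-1/2}.
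\end{equation}
The identity is clear. Since $\tau_j\le3\tau_{j-1}$ and $\tau_j\to\infty$, we have $\sum_{j\ge i}\theta_j\tau_j^{-3/2}\asymp\tau_i^{-1/2}$. The product lies between $1$ and $\exp(2\delta_i(j-i+1))$, so it is bounded for $j-i\le(4/\gamma)\log_2i$. For larger $j$, the definition of $\X$ gives $\tau_j\ge c2^{\gamma(j-i)/2}\tau_i$, so the $j$th term is at most $C\tau_i^{-1/2}2^{-\gamma(j-i)/8}$. This proves (\ref{om}). It is here that $\delta_i$ cannot exceed the order $1/\log i$.

From now on $H_i$ has the norm $\|U\|_i^2=\int_{\Sigma_i}q^{k/2}\omega_i(x)U^2d\lambda$. Let $\mathcal S$ be a finite family of points $p=(t,z)$, and let $V$ be a function on $\Sigma$. An \emph{$i$-decomposition} of $V$ is an identity
$$V=\sum_{p\in\mathcal S}v_pa_p^i+U+W\quad\text{on }\Sigma_i,\qquad v_p\in\R .$$
Its cost is
$$\sum_p|v_p|+\|U\|_i^2+\kappa\int_{\Sigma_i}\min(1,|W|)\,d\lambda ,$$
where the constant $\kappa>0$ is chosen below. Let $Q_i(V,\mathcal S)$ be the infimum of the cost. This is a variant of Peetre's $K$-functional. The coefficients $v_p$ represent mass that is set aside at level $i$ and may be taken back at a later level.

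We claim that, if the times of $\mathcal S$ lie in one $(i+1)$-block, every $i$-decomposition satisfies
\begin{equation}\label{det}
Q_{i+1}(V,\mathcal S)+c_*\int_{\Sigma_i\setminus\Sigma_{i+1}}\min(1,V^2)\,d\lambda\le\sum_p|v_p|+(1-\delta_i)\|U\|_i^2+\kappa\int_{\Sigma_i}\min(1,|W|)\,d\lambda ,
\end{equation}
with $c_*>0$ independent of $i$, $V$ and $\mathcal S$.

To prove it, keep $W$ fixed and minimise the right side over $(v_p)$, with $U$ determined by the identity. The function to be minimised is convex and coercive, so we may assume that $(v_p)$ is a minimiser. Then $2(1-\delta_i)|\langle U,a_p^i\rangle_i|=1$ whenever $v_p\ne0$. Define a measure on $\R^d$ by
$$\mathfrak m(B)=\int_{\Sigma_i}\one_{\{x\in B\}}\,q^{k/2}\,\theta_i(x)\tau_i(x)^{-3/2}\,U^2\,d\lambda .$$
Let $p=(t,z)$ with $v_p\ne0$, and let $B_p=B(z,R2^{-\nu i})$. The function $a_p^i$ vanishes unless $x\in B_p$. By the Cauchy--Schwarz inequality, (\ref{om}), Lemma \ref{L1}(a) and (\ref{E2}),
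$$\frac14\le\mathfrak m(B_p)\int q^{k/2}\,\frac{\omega_i^2\tau_i^{3/2}}{\theta_i}\,(a_p^i)^2d\lambda\le\frac{C\,\mathfrak m(B_p)}{\theta_i(z)} .$$
Among these balls choose a maximal disjoint family. The tripled balls cover all the others, so Lemma \ref{L1}(a) gives
$$2^i\mu\Big(\bigcup_{v_p\ne0}B_p\Big)\le C\,\mathfrak m(\R^d).$$
Consider $W_1=\sum_pv_p(a_p^i-a_p^{i+1})$. On its support, $o$ takes at most $C2^i$ values, $x$ lies in the above union, and $q^k\asymp\tau_i(x)$. So its support has $\lambda$-measure at most $C_1\mathfrak m(\R^d)$, where $C_1$ does not depend on $\kappa$. We take $\kappa=1/C_1$.

With $W'=W+W_1$ we have $V=\sum_pv_pa_p^{i+1}+U+W'$ on $\Sigma_i$. By the identity in (\ref{om}), the right side of (\ref{det}) is at least
$$\sum_p|v_p|+\int_{\Sigma_i}\left[q^{k/2}\omega_{i+1}U^2+\kappa\min(1,|W'|)\right]d\lambda .$$
The sum, together with the integral over $\Sigma_{i+1}$, is at least $Q_{i+1}(V,\mathcal S)$. On $\Sigma_i\setminus\Sigma_{i+1}$ we have $V=U+W'$ and $q^{k/2}\omega_{i+1}\ge c$. There $\min(1,V^2)\le4U^2+2\min(1,|W'|)$, and (\ref{det}) follows.

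\medskip
\emph{Step 4: $\Delta_k(x)\to0$ a.s.\ for almost every $x\in\X$.} Write $a_p=a_p^i+(a_p-a_p^i)$ and use (\ref{E1}). This shows that, for every $i$, $\xi_t$ has an $i$-decomposition with $U=0$ and cost at most $\psi_t=C(Y_t+Y_t')$. Fix $M>3\E\psi_0$.

Call $t$ \emph{admitted} in a block $J$ if the average of $\psi$ is at most $M$ on some interval $[t,t']\subset J$. A time admitted in $J$ is admitted in every larger block. Proceeding from left to right, as in Katznelson and Weiss \cite{KW}, we can cover the admitted times by disjoint intervals of this kind. So the sum of $\psi_t$ over admitted times is at most $M|J|$.

For an $i$-block $J$, let $\mathcal S_J$ consist of the points $(t,X_t)$ and $(t,X_t')$, $t\in J$. Put
$$V_J=\sum_{t\text{ admitted in }J}\xi_t,\qquad F_J=Q_i(V_J,\mathcal S_J)+\sum_{t\in J\text{ not admitted}}\psi_t ,$$
and let $U_J$ be the component $U$ of an optimal $i$-decomposition of $V_J$.

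Such a decomposition exists and can be chosen measurably. For given $(v_p)$, the pair $(U,W)$ is optimised pointwise. The resulting cost is measurable in the data, and continuous and coercive in $(v_p)$, so the measurable selection theorem applies. Exchanging the two copies changes the sign of $V_J$. We make $U_J$ odd by selecting at one point of each exchanged pair; at fixed points $V_J=0$ and $U_J=0$. We do this for one $i$-block and translate.

Since $\|U_J\|_i^2\le Q_i(V_J,\mathcal S_J)\le\sum_{t\text{ admitted}}\psi_t$, condition (\ref{hA}) holds. We now check (\ref{hB}) with
$$\Gamma_i=c_*\one_{\mathcal A_i}\int_\X\sum_{k\in\mathcal K_i(x)}\min\left(1,\Delta_k(x)^2\right)\mu(dx),\qquad\mathcal A_i=\Big\{\sum_{t=1}^{3\cdot2^i}\psi_t\le M2^i\Big\}.$$
Let $I=(0,n_{i+1}]$. Form an $i$-decomposition of $V_I$ by adding the optimal decompositions of $V_J$ and $V_{J'}$, and the above decomposition of $\xi_t$ for each time admitted in $I$ but in neither $J$ nor $J'$. The functions $|\cdot|$ and $\min(1,|\cdot|)$ are subadditive. Hence (\ref{det}) shows that
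$$F_I+c_*\int_{\Sigma_i\setminus\Sigma_{i+1}}\min(1,V_I^2)\,d\lambda$$
is at most the right side of (\ref{hB}). Now let $0\le o<2^i$ and suppose that $\one_{\mathcal A_i}\circ T^o=1$. Every $t\in(o,o+2^{i+1})$ is then admitted in $I$, through the interval $[t,t+2^i)$. So $V_I(o,x,k)=\Delta_k(x)\circ T^o$ for $k\in\mathcal K_i(x)$. This proves (\ref{hB}).

Lemma \ref{L2} gives $\sum\Gamma_i<\infty$ a.s. By Birkhoff's theorem, a.s.\ $\mathcal A_i$ holds for all large $i$. By Fubini's theorem, $\sum_k\min(1,\Delta_k(x)^2)<\infty$ a.s.\ for almost every $x\in\X$.

\medskip
\emph{Step 5: conclusion.} Fix $x$ for which Steps 2 and 4 hold. Write $\Delta_k=\Delta_k^{(1)}-\Delta_k^{(2)}$, the centred contributions of the two copies. By Jensen's inequality and Step 2, $\Delta_k^{(2)}\to0$ in probability. Conditioning on the first copy in Step 4, we conclude that $\Delta_k^{(1)}\to0$ a.s.

Let $S_n=\sum_{u\le n}Y_uK_u(x,X_u)$, and let $u_k$ be the last $u$ with $1+s_u<q^{k+1}$. The increments of $s_u$ are bounded, so $s_{u_k}\sim q^{k+1}$. Also
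$$q^{-k}(S_{u_k}-\E S_{u_k})=\sum_{j\le k}q^{j-k}\Delta_j^{(1)}\to0 .$$
By Lemma \ref{L1}(d), $S_{u_k}/s_{u_k}\to r(x)$ a.s.\ for almost every $x\in\X$. Since $S_n$ and $s_n$ are nondecreasing, all limit points of $S_n/s_n$ lie in $[r(x)/q,\,qr(x)]$, as in Etemadi's proof of the strong law \cite{Ete}. Let $q\downarrow1$ and $L\uparrow\infty$ along sequences.\hfill$\square$

\subsection{Proof of Corollary \ref{cor} and Theorem \ref{th3}(a)}

{\it Proof of Corollary \ref{cor}.} Write $K_u=K_u(x,X_u)$ and $\tilde s_n=\sum_{u\le n}\E K_u^2$. The statistic equals $\sum K_u\varepsilon_u/(\sum K_u^2)^{1/2}$, and its numerator is a martingale. The kernel $K^2$ satisfies \textbf{H1}, so Theorem \ref{th1} gives
$$\tilde s_n^{-1}\sum_{u\le n}K_u^2\to1,\qquad\tilde s_n^{-1}\sum_{u\le n}K_u^2\varepsilon_u^2\to\mathrm{Var}(Y_0|X_0=x).$$
By Lemma \ref{L1}(d), for every integer $j$,
$$\limsup_n\tilde s_n^{-1}\E\max_{u\le n}K_u^2\varepsilon_u^2\le\E\left(\varepsilon_0^2\one_{\{|\varepsilon_0|>j\}}\,|\,X_0=x\right),$$
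so the left side is zero. Theorem 3.2 of Hall and Heyde \cite{HH} applies.\hfill$\square$

\medskip
{\it Proof of Theorem \ref{th3}(a).} Assume $Y_0\ge0$, fix $\X=\X_L$, and let $i(u)=\lfloor\log_2u\rfloor$. We claim that, for almost every $x\in\X$,
\begin{equation}\label{kol}
\sum_{u\ge2}\E\left[\one_{\{|x-X_0|\le Ru^{-\nu}\}}\min\left(1,\,Y_0^2/\theta_{i(u)}(x)^2\right)\right]<\infty .
\end{equation}
Let $\mathcal I(z)$ be the set of $i\ge1$ such that $B(z,R2^{-\nu i})$ meets $\X$. It is an initial segment. By Lemma \ref{L1}(a), the integral of (\ref{kol}) over $\X$ is at most
$$C\,\E\sum_{i\in\mathcal I(X_0)}\min\left(\theta_i(X_0),\,Y_0^2/\theta_i(X_0)\right),$$
and $\tau_i(z)\le Ci^22^{-\gamma(j-i)}\theta_j(z)$ for $i\le j$ in $\mathcal I(z)$.

Given $y\ge e^e$, let $j$ be the last element of $\mathcal I(z)$ with $\theta_j(z)\le y$, or $j=0$ if there is none. Then $j\le C\log y$. Comparing $\theta_i$ with $\theta_j$ for $i\le j$, and with $\theta_{j+1}$ for $i>j$, we find
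$$\min\left(\theta_i(z),\,y^2/\theta_i(z)\right)\le y\min\left(1,\,C(j+1)^22^{-\gamma|i-j|}\right),\qquad i\in\mathcal I(z).$$
The sum over $i$ is at most $Cy\log\log y$, which proves (\ref{kol}).

Let $\tilde Y_u=Y_u\one_{\{Y_u\le\theta_{i(u)}(x)\}}$. By (\ref{kol}), a.s.\ $K_uY_u=K_u\tilde Y_u$ for large $u$. By (\ref{kol}), Lemma \ref{L1}(a) and Kolmogorov's criterion,
$$\sum_{u\le n}h_u^{-d\ell}\left(K_u\tilde Y_u-\E K_u\tilde Y_u\right)=o(s_n^\ell)\quad\text{a.s.}$$
Since $\theta_i(x)\to\infty$, Lemma \ref{L1}(d), applied to $r$ and to the functions $\E(Y_0\one_{\{Y_0\le j\}}|X_0=\cdot)$, shows that the subtracted means add up to $(r(x)+o(1))s_n^\ell$. Divide by the case $Y\equiv1$.\hfill$\square$

\subsection{Proof of Theorems \ref{th2} and \ref{th3}(b)}

One construction gives both examples. We call Theorem \ref{th3}(b) the independent case and Theorem \ref{th2} the dependent case. The design lies on a coordinate axis, which we identify with $\R$.

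\medskip
\emph{Parameters.} For $m\ge m_0$, with $m_0$ large, let $N_m=2^{m^2}$, $k_m=\lfloor\log_2m\rfloor$ and $N_m'=2^{k_m}N_m$.

In the independent case put $\beta_m=0$ and $\beta_m'=1$. Choose $A_m\to\infty$, with $1\le A_m\le m$, such that $A_m':=A_m\phi(mN_m)=o(\log m)$.

In the dependent case we may decrease $(b_n)$, and so assume that it is positive, nondecreasing and at most $\sqrt{\log n}$. Put
$$\beta_m=\beta_m'=\min_{3\le j\le m}\frac{b_j}{\log j},\qquad A_m=A_m'=(\beta_m\log m)^{1/2}.$$
Then $\beta_m\downarrow0$ and $A_m\to\infty$. We take $m_0$ so large that $\pi\beta_{m_0}\le1/2$.

In both cases $A_m'=o(\beta_m'\log m)$ and $\sum\beta_m'(\log m)/m=\infty$. So there are $0<\epsilon_m\le1/(2m)$ with
\begin{equation}\label{eps}
\sum\epsilon_m\beta_m'\log m=\infty,\qquad\sum\epsilon_mA_m'<\infty .
\end{equation}

\emph{The background design.} Let $D_m\in\{1,2,4,\dots,2^{k_m}\}$ be independent digits, with $P(D_m\ge2^k)=2^{-(1-\beta_m)k}$ for $k\le k_m$. The value $2^k$ has probability at least $\frac142^{-(1-\beta_m)k}\ge1/(4m)$. Let $\mu_0$ be the law of $\sum_m(N_mD_m)^{-\nu}$. Two points whose digits first differ at index $m$, where they are $D$ and $D'$, are at distance at least $c(N_m\min(D,D'))^{-\nu}$. In particular, a point determines its digits, and $\mu_0$ has no atoms.

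A \emph{word of rank $m$} is a possible value $w$ of $(D_{m_0},\dots,D_{m-1})$. Let $P_w$ be its probability, and let $z_w=\sum_{j<m}(N_jw_j)^{-\nu}$. There are at most $(4m)^m$ words of rank $m$. For a point $x$ with digits $(D_m)$, let $w(m)$ be its word of rank $m$, and let $y_m=N_mP_{w(m)}$. Then $y_{m+1}\ge4^my_m/(4m)$.

Put $p_u=\mu_0(B(x,Ru^{-\nu}))$. By the separation property, $p_u\le P_{w(m)}$ for $u\ge CN_{m-1}'$. If also $u\le N_mD_m$, every point of the ball has $m$th digit at least $cu/N_m$. Hence, for large $m$,
\begin{equation}\label{mass}
\begin{aligned}
&\sum_{u<CN_{m-1}'}p_u\le C\sum_{j<m}jy_j\le Cy_m,\\
&p_u\le CP_{w(m)}\min\left(1,(N_m/u)^{1-\beta_m}\right)\qquad\text{for }CN_{m-1}'\le u\le N_mD_m .
\end{aligned}
\end{equation}

\emph{The marked times.} To each word $w$ of rank $m$ we attach a stationary random set $\Pi_w\subset\Z$, independently for different words. Fix $c_1=\frac13\min(1,(R_0/2)^{1/\nu})$. Dropping the index $m$, we require that the intensity of $\Pi_w$ be at most $\beta'\epsilon/N$, and that
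\begin{equation}\label{hit}
P\left(\#(\Pi_w\cap(t,3t])\ge cD^\beta\right)\ge c\beta'\epsilon D^{1-\beta}\qquad\text{for }t=\lfloor c_1ND\rfloor,\quad1\le D\le N'/N .
\end{equation}
In the independent case we take a Bernoulli set of intensity $\epsilon/N$, and (\ref{hit}) is clear.

In the dependent case we take a stationary renewal set. Its generic gap $\Theta$ has hazard $\lambda_u=P(\Theta=u\,|\,\Theta\ge u)$ given by
$$\lambda_u=0\ \ (u\le N),\qquad\lambda_u=\beta/u\ \ (N<u\le N'),\qquad\lambda_u=\lambda_*:=\beta\epsilon\,P(\Theta>N')/N\ \ (u>N').$$
Then $\lambda_*N'\le\beta/2$, and $P(\Theta>u)\asymp(u/N)^{-\beta}$ for $N\le u\le N'$. It follows that $c\beta\epsilon/N\le1/\E\Theta\le\beta\epsilon/N$, and that $\E\min(\Theta,t)\asymp tD^{-\beta}$. The interval $(t,2t]$ contains a renewal with probability $\E\min(\Theta,t)/\E\Theta\asymp\beta\epsilon D^{1-\beta}$. By Markov's inequality, the $\lfloor t/(2\E\min(\Theta,t))\rfloor$ gaps following the first such renewal have sum at most $t$ with probability at least $1/2$. This proves (\ref{hit}).

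\medskip
\emph{The observations.} Let $X_t^0$ be i.i.d.\ with law $\mu_0$, independent of the $\Pi_w$. If $t$ lies in no $\Pi_w$, put $(X_t,Y_t)=(X_t^0,0)$. Otherwise call $t$ marked. In that case take the word $w$ of highest rank $m$ with $t\in\Pi_w$, breaking ties in a fixed order, and put
$$(X_t,Y_t)=\left(z_w,\ A_mN_mP_w/\beta_m'\right).$$
The words of rank at least $m$ have total intensity at most $\sum_{j\ge m}(4j)^j/N_j\le2^{-m^2/2}$. So the sequence is well defined and stationary, and $\mu\ge\mu_0/2$. We have $\E Y_0\le\sum\epsilon_mA_m<\infty$. In the independent case the sequence is i.i.d., and $\E Y_0\phi(Y_0)\le\sum\epsilon_mA_m'<\infty$.

\medskip
\emph{The mixing rate in the dependent case.} Let $\rho_m(n)$ be the coefficient of the indicator sequence of one renewal set of rank $m$. By the renewal property, $\rho_m(1)$ is the maximal correlation between the last renewal $-a\le0$ and the first renewal $b\ge1$. This is the second singular value of the matrix
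$$\frac{P(\Theta=a+b)}{\sqrt{P(\Theta>a)P(\Theta\ge b)}},\qquad a\ge0,\ b\ge1,$$
so it is at most the distance in operator norm from this matrix to any operator of rank one.

Replacing $P(\Theta=u)$ by $f(u)=\lambda_*P(\Theta>N')(1-\lambda_*)^{u-N'-1}$ gives a matrix of rank one. The two quantities agree for $u>N'$. For $u\le N'$, both lie between $0$ and $(\beta/u)P(\Theta\ge u)$, because $\lambda_*N'\le\beta/2$. So the entries change by at most $\beta/(a+b)$, and Hilbert's inequality gives $\rho_m(1)\le\pi\beta_m$.

The hazard is constant beyond $N_m'$, so consecutive blocks of $N_m'$ indicators form a Markov chain. Maximal correlation is submultiplicative along a Markov chain. Hence $\rho_m(n)\le(\pi\beta_m)^{\lceil n/N_m'\rceil}$. Let $m(n)$ be the least $m$ with $N_m'>\sqrt n$, so that $\log m(n)\sim\frac12\log\log n$. By independence, for large $n$,
$$\rho(n)\le\sup_m\rho_m(n)\le\max\left(2^{-\sqrt n},\,\pi\beta_{m(n)}\right)\le\frac{Cb_n}{\log\log n}.$$

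\emph{Divergence.} Under $\mu_0$, the variables $\beta_m'\epsilon_mD_m^{1-\beta_m}$ are independent and at most $1$. Their means are at least $c\epsilon_m\beta_m'\log m$. By (\ref{eps}), their sum is infinite for $\mu_0$-almost every $x$. Fix such an $x$, distinct from all the $z_w$, and put
$$t_m=\lfloor c_1N_mD_m\rfloor,\qquad M_m=y_mD_m^{\beta_m}/\beta_m' .$$
By (\ref{hit}) and the second Borel--Cantelli lemma, a.s.\ there are infinitely many \emph{good} $m$, for which $\Pi_{w(m)}$ has at least $cD_m^{\beta_m}$ points in $(t_m,3t_m]$. The expected number of times in $[1,N_m']$ shared by $\Pi_{w(m)}$ and another set of rank at least $m$ is at most $m2^{-m^2/2}$. This is summable. So for large good $m$, all these points carry the observation $(z_{w(m)},A_my_m/\beta_m')$.

Consider the estimator at time $n=3t_m$. It is a weighted mean of $Y_1,\dots,Y_n$ with weights $\varpi_u(X_u)$. Here $\varpi_u=(h_n/h_u)^{d\ell}K_u(x,\cdot)$ for $r_n^\ell$, and $\varpi_u=K_n(x,\cdot)$ for $r_n^{NW}$. All weights are bounded. Since $|x-z_{w(m)}|\le2(N_mD_m)^{-\nu}\le R_0n^{-\nu}$, we have $\varpi_u(z_{w(m)})\ge c$ for $t_m<u\le n$. So for large good $m$ the numerator satisfies
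$$\mathcal N_m:=\sum_{u\le n}\varpi_u(X_u)Y_u\ge cA_mM_m .$$

For the denominator, (\ref{mass}) gives $\sum_{u\le n}p_u\le CM_m$ in the dependent case. In the independent case it gives
$$np_n\le CM_m,\qquad\sum_{u\le n}(u/n)^{\nu d\ell}p_u\le CM_m\quad(\ell>0).$$
Thus $\sum_{u\le n}\varpi_u(X_u^0)$ has mean and variance at most $CM_m$ for each estimator concerned. Since $\sum1/M_m<\infty$, Chebyshev's inequality shows that it is a.s.\ $O(M_m)$.

Finally, fix $y>0$. Marked observations with $Y_u\le y$ occupy finitely many points $z_w$, all different from $x$, so their total weight stays bounded. The other marked observations have total weight at most $\mathcal N_m/y$. Along the good $m$, the estimator is therefore at least
$$\frac{\mathcal N_m}{O(M_m)+\mathcal N_m/y},$$
which tends to $y$ because $A_m\to\infty$. As $y$ is arbitrary, the upper limit is a.s.\ infinite. This holds for $\mu_0$-almost every $x$, and hence on a set of $\mu$-measure at least $1/2$.\hfill$\square$

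\end{document}
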